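\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}

\begin{document}

\title{Asymptotic Equivalence and Ordering of\\ Functional Generalized Linear Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove that in large samples a functional generalized linear model depends on the distribution of its response only through the Fisher information. Two regular response families with the same information function give asymptotically equivalent experiments in the sense of Le Cam, and a family with more information dominates one with less. The result is global and holds on every bounded set of coefficient functions. It requires no smoothness, no condition on the covariance eigenvalues beyond summability and no knowledge of the law of the curves. For the logistic model a fourth moment condition suffices: one randomization then turns the binary responses into Gaussian ones and leaves the curves unchanged. For Gaussian or bounded curves it follows that functional logistic regression lies between two functional linear models that differ only in their noise level.
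\end{abstract}

{Keywords:} Functional logistic regression, Le Cam distance, heat flow, Stein's method

{MSC 2020:} 62R10, 62B15, 62G20

\section{Introduction}

Many studies record a curve $X$ for each subject together with an outcome $Y$ that is binary, a count or a positive amount. The standard description of such data is the functional generalized linear model \citep{James,MS}, in which
\begin{equation}\label{eq:model}
Y\mid X\sim f_{\ip{X}{\beta}},\qquad \ip{X}{\beta}=\int_0^1X(x)\beta(x)\,dx,
\end{equation}
for a known family of densities $\{f_\eta,\eta\in\mathbb{R}\}$ and an unknown coefficient function $\beta$. Bernoulli densities with success probability $H(\eta)=e^\eta/(1+e^\eta)$ give functional logistic regression. Normal densities with mean $\eta$ give functional linear regression.

The linear model is well understood. Optimal procedures are available for estimation \citep{HH}, prediction \citep{CKS,CY} and testing \citep{HMV}. Other responses have been treated one problem at a time. \citet{CS} studied penalized likelihood. \citet{DPZ} obtained minimax $\mathcal{L}^2$-rates for Gaussian curves with separated eigenvalues and sufficiently smooth $\beta$. Robust estimators for the logistic model were studied by \citet{Kal} and \citet{BV}. \citet{Kal}, whose paper is our starting point, points out that the theory of the linear model does not transfer to the logistic one, and leaves open the passage from binary responses to other distributions. We ask here whether these models really are different statistical problems.

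Le Cam's theory makes this question precise \citep{LC}. Two sequences of experiments are asymptotically equivalent if the data of each can be turned into the data of the other with vanishing total variation error. \citet{BL} and \citet{Nus} established the first such results in nonparametric statistics; see \citet{Reiss} and \citet{JMR} for multivariate regression. Two lines of work are closest to ours. \citet{Mei} showed that functional linear regression with Gaussian errors is equivalent to an inverse problem in white noise, under restrictions on the eigenvalues and the smoothness of $\beta$. \citet{GN98,GN02} replaced non-Gaussian responses by Gaussian ones in regression on a grid in $[0,1]$, for H\"older exponents above $1/2$. Their proof rests on a Hungarian construction for partial sums. It uses the ordering of the design points, which has no counterpart for curves.

We show that models of the form \eqref{eq:model} are asymptotically ordered by the Fisher information of $\{f_\eta\}$, and that no other feature of the response matters. The coefficient function ranges over a whole ball of $\mathcal{L}^2([0,1])$, and the law of the curves is part of the unknown parameter. The result covers logistic, gamma and log-normal regression under a standard fourth moment condition. For Gaussian curves it also covers probit, complementary log-log and Poisson regression.

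The proof transports the score statistic along an anisotropic heat flow. Transport along heat flows goes back to \citet{OV} and \citet{KM}, and its combination with Stein's method is due to \citet{LNP} and \citet{Bonis}. These authors transport a single distribution. We need one map that transports a whole exponential family, in a dimension of the order of the sample size and without any logarithmic loss. The passage from local to global equivalence by sample splitting is that of \citet{Nus}.

Section~\ref{sec:2} describes the transformation and Section~\ref{sec:3} states its properties. Section~\ref{sec:4} discusses what remains open. The proofs are given in the appendix.

\section{The proposed transformation of the responses}\label{sec:2}

Let $X$ take values in a separable Hilbert space $\cH$, such as $\mathcal{L}^2([0,1])$. An intercept is included by replacing $X$ with $(1,X)$. For a positive operator $A$ we write $\|v\|_A^2=\ip{v}{Av}$, and a scalar added to an operator stands for that multiple of the identity.

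A response family $\cF=\{f_\eta,\eta\in\mathbb{R}\}$ consists of densities with respect to a $\sigma$-finite measure on $\mathbb{R}$. It has score functions $\xi_\eta$ and Fisher information $I(\eta)=\E_\eta\{\xi_\eta^2\}$. Densities and scores are taken to be jointly measurable in $(\eta,y)$. In the experiment $\cE_n(\cF)$ we observe $n$ independent copies of $(X,Y)$ following \eqref{eq:model}, with $X\sim P$. The parameter is $(\beta,P)$, where $\|\beta\|\le R$ and $P$ belongs to a class $\cP$. If $\mathbb{P}^{(j)}_{\beta,P}$ is the law of the sample under the family $\cF_j$, the deficiency is
\[
\delta\bigl(\cE_n(\cF_1),\cE_n(\cF_2)\bigr)=\inf_{\mathcal{K}}\ \sup_{\|\beta\|\le R,\ P\in\cP}\TV\bigl(\mathcal{K}\mathbb{P}^{(1)}_{\beta,P},\mathbb{P}^{(2)}_{\beta,P}\bigr),
\]
where $\mathcal{K}$ ranges over Markov kernels. The Le Cam distance $\Delta$ is the larger of the two deficiencies.

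Let $\Gamma=\E\{X\otimes X\}$, and let $(\lambda_k)$ be a positive summable sequence that bounds its ordered eigenvalues for all $P\in\cP$. Put
\begin{equation}\label{eq:rn}
r_n=\sum_{k\ge1}\min(\lambda_k,n^{-1/2}),\qquad t=r_n^{1/2},\qquad \tau=t\,n^{-1/2}.
\end{equation}
By dominated convergence, $r_n\to0$.

Suppose that $I_1\ge I_2$. We split the sample into two halves. One half supplies a preliminary estimate $\beta_*$ of $\beta$ and a rough estimate $\Lambda$ of $n\Gamma+t$, with $\Lambda-t$ positive and of finite rank (Lemma~\ref{lem:pilot}). From $\Lambda$ we form the increasing family of operators
\begin{equation}\label{eq:Omega}
\Omega_0=n^{-1/2}\Lambda+t,\qquad \Omega_s=\Omega_0+\Lambda\,\omega(s\Lambda^{-1}\Omega_0),\qquad \omega(x)=x^{3/4}+x^{5/4}.
\end{equation}
Let $(X_i,Y_i)$, $i=1,\ldots,m$, be the other half and put $\eta_i=\ip{X_i}{\beta_*}$. The $X_i$ and the range of $\Lambda-t$ span a finite-dimensional space $\cV$, which every $\Omega_s$ leaves invariant. All Gaussian vectors and gradients below are taken in $\cV$. The responses are transformed in four steps.

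\begin{enumerate}
\item \emph{Reduction to binary data.} Every centred distribution is a mixture of centred two-point distributions. For $Y\sim f_\eta$ we may therefore write $\xi_\eta(Y)=a(B-p)$, where $(a,p)$ is a random label and $B$ is Bernoulli$(p)$ given the label. Let $\Pi_\eta$ be the joint law of $(a,p,B,Y)$, as specified in Lemma~\ref{lem:binary}. Draw $(a_i,p_i,B_i)$ from $\Pi^{(1)}_{\eta_i}$ conditionally on $Y=Y_i$. Then reset $a_i$ to zero with probability $1-I_2(\eta_i)/I_1(\eta_i)$.

\item \emph{Smoothing.} Form $S=\sum_{i\le m}a_i(B_i-p_i)X_i$ and $U=S+G$, with an independent $G\sim N(0,\Omega_0)$.

\item \emph{Heat flow.} Hold the curves and labels fixed. Let $q_s$ be the density of the sum of $S$ and an independent $N(0,\Omega_s)$ vector when the $B_i$ are independent Bernoulli$(p_i)$ variables. Define $\Phi_s=\Phi_s^{(1)}:\cV\to\cV$ by
\begin{equation}\label{eq:flow}
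\partial_s\Phi_s(z)=-\tfrac12\,\Omega_s'\,\nabla\log q_s(\Phi_s(z)),\qquad \Phi_0(z)=z.
\end{equation}
Compute $\Phi^{(1)}_{s_n}(U)$, where $s_n$ solves $\omega(s_nn^{-1/2})=n^2/t^3$.

\item \emph{Return.} Draw new labels $(a_i,p_i)$ from their marginal laws under $\Pi^{(2)}_{\eta_i}$. Let $\Phi^{(2)}_s$ be the corresponding flow and put $U'=(\Phi^{(2)}_{s_n})^{-1}(\Phi^{(1)}_{s_n}(U))$. With the new labels, draw $B_1,\ldots,B_m$ as independent Bernoulli$(p_i)$ variables conditioned on $S+G=U'$. Finally, draw the new $Y_i$ from $\Pi^{(2)}_{\eta_i}$ conditionally on $(a_i,p_i,B_i)$.
\end{enumerate}

The transformed half now supplies new preliminary estimates, and the same steps are applied to the remaining half.

The flow is invertible, so it loses no information. At time $s_n$, however, the Gaussian component swamps $S$ and the two response families can no longer be told apart. The work lies in showing that a flow constructed at $\beta_*$ remains accurate at the true $\beta$, although the two laws may be nearly singular. This is the purpose of \eqref{eq:Omega}, which treats the directions of small variance before those of large variance.

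\section{Theoretical properties}\label{sec:3}

\subsection{Asymptotic equivalence}

Fix constants $M_0\ge1$, $\gamma\ge0$ and $K<\infty$, and let $M(\eta)=M_0e^{\gamma|\eta|}$. Two of our assumptions concern the responses and two concern the curves.

\begin{itemize}
\item[(A1)] For all $\eta\in\mathbb{R}$ and $|u|\le1$,
\[
\int\Bigl(f_{\eta+u}^{1/2}-f_\eta^{1/2}-\tfrac u2\,\xi_\eta f_\eta^{1/2}\Bigr)^2\le M(\eta)u^4,\qquad \E_\eta|\xi_\eta|^5\le M(\eta)\,\E_\eta|\xi_\eta|.
\]
\item[(A2)] There is a bounded function $\chi$ such that $h(\eta)=\E_\eta\{\chi(Y)\}$ has a strictly positive derivative.
\item[(A3)] For every $P\in\cP$, the $k$th eigenvalue of $\Gamma$ is at most $\lambda_k$, where $\sum_k\lambda_k<\infty$.
\item[(A4)] For every $P\in\cP$, $\|\beta\|\le R$ and $v\in\cH$, $\ \E\{e^{\gamma|\ip{X}{\beta}|}\ip{X}{v}^4\}\le K\|v\|_\Gamma^4$.
\end{itemize}

Assumption (A1) is a second order form of differentiability in quadratic mean. It holds with $\gamma=0$ for the logistic model, where $|\xi_\eta|\le1$. It also holds with $\gamma=0$ for every location family whose root density has two square integrable derivatives and whose score has a fifth moment. This includes normal, Student and Cauchy errors and, after taking logarithms, gamma and log-normal responses with log link and known dispersion. The probit, complementary log-log and Poisson models satisfy (A1) with some $\gamma>0$. Assumption (A2) is an identifiability condition. In all these examples one may take $\chi=\arctan$.

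For a single law $P$, assumption (A3) says only that $\E\|X\|^2<\infty$. The eigenfunctions are unrestricted. With $\gamma=0$, assumption (A4) is the fourth moment condition familiar from functional linear regression \citep{CY}. By the Cauchy--Schwarz inequality, all Gaussian laws obeying (A3) satisfy it for any given $\gamma$, with a common $K$.

\begin{theorem}\label{thm:1}
Let $\cF_1$ and $\cF_2$ satisfy (A1)--(A2) and let $\cP$ satisfy (A3)--(A4). If $I_1\ge I_2$ on $\mathbb{R}$, then
\[
\delta\bigl(\cE_n(\cF_1),\cE_n(\cF_2)\bigr)\le C\,r_n^{1/4}\longrightarrow0,
\]
where $C$ depends only on the two families, $R$, $K$ and $(\lambda_k)$. The bound is achieved by the kernel of Section~\ref{sec:2}, which leaves $X_1,\ldots,X_n$ unchanged. In particular, if $I_1=I_2$, then $\Delta(\cE_n(\cF_1),\cE_n(\cF_2))\le Cr_n^{1/4}$.
\end{theorem}

Every information function that can occur is that of a normal family, so each model has a Gaussian representative.

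\begin{corollary}\label{cor:1}
Under (A1)--(A4), $\cE_n(\cF)$ is within Le Cam distance $Cr_n^{1/4}$ of the experiment in which one observes $(X_i,Z_i)$, $i=1,\ldots,n$, with
\begin{equation}\label{eq:gauss}
Z_i=g(\ip{X_i}{\beta})+\varepsilon_i,\qquad g(\eta)=\int_0^\eta I(x)^{1/2}dx,
\end{equation}
and independent standard normal errors $\varepsilon_i$. For logistic regression, $g=2\arcsin(H^{1/2})-\pi/2$.
\end{corollary}

Thus every estimator, test or confidence set for \eqref{eq:gauss} has a counterpart for binary data, and conversely. For any loss with values in $[0,1]$, the two risks differ by at most $Cr_n^{1/4}$ at every $(\beta,P)$. The loss may depend on $n$, so this covers rates of convergence in probability in any norm, together with their exact constants. Since one kernel serves all subsets of the ball, adaptive procedures remain adaptive. Theorem~\ref{thm:1} also applies to heavy-tailed linear models. For instance, functional linear regression with standard Cauchy errors is asymptotically equivalent to the same model with $N(0,2)$ errors.

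The absence of a smoothness condition may be surprising, since equivalence can fail in nonparametric regression at smoothness $1/2$ \citep{BZ}. The explanation is that the functions $\ip{\cdot}{\beta}$, $\|\beta\|\le R$, lie within $\mathcal{L}^2(P)$-distance $o(k^{-1/2})$ of a $k$-dimensional space, merely because $\Gamma$ has finite trace. Functional data therefore fall on the favourable side of the threshold. They may do so by an arbitrarily small margin, which is why the proof cannot afford a logarithmic factor.

\subsection{Comparison with functional linear regression}

Let $\mathcal{N}_\sigma$ be the family $\{N(\eta,\sigma^2)\}$, so that $\cE_n(\mathcal{N}_\sigma)$ is the functional linear model with the same curves and the same coefficient function.

\begin{theorem}\label{thm:2}
Assume (A1)--(A4).
\begin{itemize}
\item[(i)] If $\sup_\eta I(\eta)\le\sigma^{-2}$, then $\delta(\cE_n(\mathcal{N}_\sigma),\cE_n(\cF))\to0$. For logistic regression one may take $\sigma=2$.
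\item[(ii)] If the laws in $\cP$ are supported on a common bounded set, or are all Gaussian, then $\delta(\cE_n(\cF),\cE_n(\mathcal{N}_\sigma))\to0$ for some $\sigma<\infty$.
\end{itemize}
In both cases the kernels leave the curves unchanged.
\end{theorem}

This settles the transfer question raised in the introduction. For bounded losses, every asymptotic lower bound for the linear model with $\sigma=2$ is a lower bound for the logistic model. Under the condition in (ii), every procedure for the linear model can be applied to binary data and keeps its guarantees, at a fixed larger noise level.

\subsection{Necessity of the conditions}

The ordering of the information functions is necessary as well as sufficient. Moreover, (A4) cannot be replaced by the boundedness and nondegeneracy condition on the curves used by \citet{Kal}.

\begin{proposition}\label{prop:1}
\begin{itemize}
\item[(i)] Let $\cF_1$ and $\cF_2$ satisfy (A1), with $I_1(\eta_0)<I_2(\eta_0)$ for some $\eta_0$. Then there is a law $P$, satisfying (A3)--(A4) for suitable constants, such that $\delta(\cE_n(\cF_1),\cE_n(\cF_2))\not\to0$ for $\cP=\{P\}$.
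\item[(ii)] There is a law $P$ on $\mathcal{L}^2([0,1])$ with $\|X\|\le1$ and $P(\ip{X}{v}=0)\le1/2$ for all $v\ne0$, for which logistic regression and \eqref{eq:gauss} are not asymptotically equivalent on the unit ball.
\end{itemize}
\end{proposition}

\section{Concluding remarks}\label{sec:4}

Under (A1)--(A4), a functional regression model with a non-Gaussian response poses the same large-sample decision problems as the Gaussian model \eqref{eq:gauss}. In particular, \eqref{eq:gauss} gives the benchmark against which the clean-data efficiency of robust estimators should be measured.

Several questions remain. We do not claim that the rate $r_n^{1/4}$ is sharp, or that the kernel can be computed efficiently. Unknown dispersion parameters are not treated. Finally, the results concern the uncontaminated model. They do not say how an outlier propagates through the transformation, and a comparison of contamination neighbourhoods would need further ideas.

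\section{Appendix: Proofs of the theoretical results}

Constants $c$ and $C$, and those implied by $\lesssim$ and $\asymp$, depend only on the response families, $R$, $K$ and $(\lambda_k)$. Inequalities between operators refer to quadratic forms. We may assume that $n$ is large, so that $t$ is small and each half of the sample has size $m\in[n/3,n]$.

We first note three consequences of (A1)--(A2). Since $I^{5/2}\le\E|\xi|^5\le MI^{1/2}$, we have $I^2\le M$. It follows that the first bound in (A1) holds for all real $u$ with $9M$ in place of $M$. Applying that bound at $(\eta,u)$ and at $(\eta+u,-u)$ gives
\begin{equation}\label{eq:lip}
|I(\eta+u)^{1/2}-I(\eta)^{1/2}|\le\|\xi_{\eta+u}f_{\eta+u}^{1/2}-\xi_\eta f_\eta^{1/2}\|_2\lesssim M(\eta)^{1/2}|u|,\qquad|u|\le1.
\end{equation}
Hence $I$ and $h'(\eta)=\E_\eta\{\chi\xi_\eta\}$ are continuous, and by (A2) both are strictly positive.

\begin{lemma}[Reduction to a logistic model]\label{lem:binary}
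There is a law $\Pi_\eta$ of $(a,p,B,Y)$ under which $Y\sim f_\eta$, $B$ is Bernoulli$(p)$ given $(a,p)$, $\xi_\eta(Y)=a(B-p)$ and
\[
\E\{a^2p(1-p)\}=I(\eta),\qquad \E\{a^4\}\le32M(\eta).
\]
Let $\Pi_{\eta,u}$ be obtained from $\Pi_\eta$ by changing the success probability of $B$ to $H(H^{-1}(p)+au)$, keeping the law of $(a,p)$ and that of $Y$ given $(a,p,B)$. Let $\Pi'_{\eta,u}$ be obtained by changing the law of $Y$ to $f_{\eta+u}$, keeping that of $(a,p,B)$ given $Y$. Then the squared Hellinger distance between $\Pi_{\eta,u}$ and $\Pi'_{\eta,u}$ is at most $CM(\eta)u^4$.
\end{lemma}

\begin{proof}
We use the decomposition that underlies the Skorokhod embedding \citep[Chapter 14]{Kallenberg}. Let $\mu$ be the law of $\xi_\eta(Y)$, which is centred by (A1). With probability $\mu(\{0\})$ put $(a,p)=(0,1/2)$. Distribute the remaining mass over $(x,y)\in(0,\infty)^2$ according to $2(x+y)\mu(-dx)\mu(dy)/\E|\xi_\eta|$, and put $a=x+y$ and $p=x/a$. Then $a(B-p)$ has law $\mu$. Draw $Y$ from $f_\eta$ conditionally on $\xi_\eta(Y)=a(B-p)$. The first moment identity is immediate, and $\E\{a^4\}\le32\,\E|\xi_\eta|^5/\E|\xi_\eta|\le 32M(\eta)$.

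As dominating measure take the base measure for $Y$ times the conditional law of $(a,p,B)$ given $Y$, defined arbitrarily where $f_\eta=0$. The root density of $\Pi'_{\eta,u}$ is $f_{\eta+u}^{1/2}$. It is within $3M(\eta)^{1/2}u^2$ of $f_\eta^{1/2}(1+u\xi_\eta/2)$ in $\mathcal{L}^2$. The functions $H^{1/2}$ and $(1-H)^{1/2}$ have bounded second derivatives. A Taylor expansion given $(a,p)$ therefore shows that the root density of $\Pi_{\eta,u}$ is within $C(\E\{a^4\})^{1/2}u^2$ of the same function.
\end{proof}

The next lemma uses truncated quadratic forms, in the spirit of the small-ball method of \citet{KoM}.

\begin{lemma}[Preliminary estimators]\label{lem:pilot}
From $m$ observations one can construct, without knowing $P$, an estimator $\beta_*$ with $\|\beta_*\|\le R$ and an operator $\Lambda$ with $\Lambda-t$ positive and of finite rank, with the following property. There is an event $\mathcal{A}$ of probability at least $1-Ct^{1/2}$ on which
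\begin{equation}\label{eq:Lambda}
\tfrac14(n\Gamma+t)\le\Lambda\le4(n\Gamma+t),
\end{equation}
and $\E\{\|\beta_*-\beta\|^2_{\Gamma+\tau}1_{\mathcal{A}}\}\le C\tau$.
\end{lemma}

\begin{proof}
For $\alpha\in\{\tau,t/n\}$ and a fixed $b$ with $\|b\|\le R$, let
\[
Q_{b,\alpha}(v)=\frac1m\sum_{i=1}^m1\{|\ip{X_i}{b}|\le L\}\min(\ip{X_i}{v}^2,L)+\alpha\|v\|^2.
\]
If $\|v\|_{\Gamma+\alpha}\le2$, then (A4) and the inequalities of Cauchy--Schwarz and Markov give $|\E Q_{b,\alpha}(v)-\|v\|^2_{\Gamma+\alpha}|\le C/L$. Fix $L$ so that this is at most $1/20$. The function $\min(x^2,L)$ is Lipschitz and vanishes at zero. By symmetrization and contraction \citep[Theorem 4.12]{LT}, the expected supremum of $|Q_{b,\alpha}-\E Q_{b,\alpha}|$ over these $v$ is at most $C(\Tr\{\Gamma(\Gamma+\alpha)^{-1}\}/m)^{1/2}$. Moreover,
\begin{equation}\label{eq:trace}
\Tr\{\Gamma(\Gamma+\alpha)^{-1}\}\le r_n/\alpha,\qquad r_n/\tau=n\tau,\qquad r_n/(t/n)=nt.
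\end{equation}
Hence, with probability at least $1-Ct^{1/2}$,
\begin{equation}\label{eq:Q}
\bigl|Q_{b,\alpha}(v)-\|v\|_{\Gamma+\alpha}^2\bigr|\le1/10\quad\text{whenever }\|v\|_{\Gamma+\alpha}\le2.
\end{equation}
Let $\mathcal{A}$ be the event that \eqref{eq:Q} holds for $(b,\alpha)=(0,t/n)$ and for $(b,\alpha)=(\beta,\tau)$.

Fix a sequence $(F_j)$ of positive finite-rank operators that is dense among the positive compact operators. Let $\Lambda$ be the first $t+F_j$ such that $1/2\le Q_{0,t/n}(v)\le2$ whenever $\|v\|^2_{t+F_j}=n$. Put $\Lambda=t$ if there is none. On $\mathcal{A}$, every candidate close enough to $n\Gamma+t$ qualifies. Since $Q_{0,t/n}$ is nondecreasing along rays, \eqref{eq:Q} shows that $\|v\|_\Lambda^2=n$ forces $2/5\le\|v\|^2_{\Gamma+t/n}\le4$. This proves \eqref{eq:Lambda}.

Let $\Psi'=h$, and let $\beta_*$ minimize the strongly convex function
\[
b\mapsto\frac1m\sum_{i=1}^m\{\Psi(\ip{X_i}{b})-\chi(Y_i)\ip{X_i}{b}\}+\frac\tau2\|b\|^2
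\]
over $\|b\|\le R$. Put $e=\beta_*-\beta$, $\nu=\|e\|_{\Gamma+\tau}$ and $\zeta=m^{-1}\sum_i\{\chi(Y_i)-h(\ip{X_i}{\beta})\}X_i$. We have $\nu\le C$ and may suppose that $\nu>0$. The first order condition gives
\[
\frac1m\sum_{i=1}^m\{h(\ip{X_i}{\beta+e})-h(\ip{X_i}{\beta})\}\ip{X_i}{e}+\tau\|e\|^2\le\ip{\zeta-\tau\beta}{e}\le\nu\bigl(\|\zeta\|_{(\Gamma+\tau)^{-1}}+R\tau^{1/2}\bigr).
\]
As $h$ is increasing and $h'$ is bounded away from zero on compact sets, the left side is at least $c\nu^2Q_{\beta,\tau}(e/\nu)$. On $\mathcal{A}$ this exceeds $c\nu^2/2$. Finally, $\E\|\zeta\|^2_{(\Gamma+\tau)^{-1}}\lesssim\tau$ by \eqref{eq:trace}.
\end{proof}

In the next two lemmas the curves and labels are fixed, and $W_i=a_iX_i$. For $\theta\in\cH$ let $q_{s,\theta}$ be the density on $\cV$ proportional to $e^{\ip{\theta}{z}}q_s(z)$. It is the density of $S+G$ when all variables are independent and
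\begin{equation}\label{eq:tilt}
B_i\sim\text{Bernoulli}\bigl(H(H^{-1}(p_i)+\ip{W_i}{\theta})\bigr),\qquad G\sim N(\Omega_s\theta_\cV,\Omega_s).
\end{equation}
Here $\theta_\cV$ is the orthogonal projection of $\theta$ on $\cV$. We write $\Phi\#q$ for the image of $q$ under $\Phi$.

\begin{lemma}[Transport of an exponential family]\label{lem:flow}
The maps $\Phi_s$ are diffeomorphisms with $\Phi_s\#q_0=q_s$. Let $s\mapsto\theta_s$ be absolutely continuous, and put $w_s=-2\theta_s'$ and $d_s=\Omega_s'\theta_s$. Then
\[
\TV(\Phi_{s_n}\#q_{0,\theta_0},\,q_{s_n,\theta_{s_n}})\le\frac14\int_0^{s_n}\Var^{1/2}\bigl\{\ip{w_s}{U_s}+\ip{d_s}{\nabla\log q_{s,\theta_s}(U_s)}\bigr\}\,ds,
\]
where $U_s\sim q_{s,\theta_s}$.
\end{lemma}

\begin{proof}
The density $q_s$ is a finite Gaussian mixture with common covariance $\Omega_s$. Hence $\nabla\log q_s$ is globally Lipschitz, locally uniformly in $s$. As $\Omega_s'$ is integrable at zero, \eqref{eq:flow} defines a flow of diffeomorphisms. Its velocity $V_s=-\frac12\Omega_s'\nabla\log q_s$ satisfies $\partial_sq_s+\operatorname{div}(q_sV_s)=0$, which is the heat equation. Therefore $\Phi_s\#q_0=q_s$.

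Let $k_s=\log\int e^{\ip{\theta_s}{z}}q_s(z)dz$. The density of $\Phi_s^{-1}\#q_{s,\theta_s}$ with respect to $q_0$ is $\ell_s(z)=\exp(\ip{\theta_s}{\Phi_s(z)}-k_s)$. With $\mu_s(z)=\ip{\theta_s'}{z}+\ip{\theta_s}{V_s(z)}$ we have $\partial_s\ell_s=\ell_s\,(\mu_s\circ\Phi_s-k_s')$. Integration by parts gives $k_s'=\E\mu_s(U_s)$. The total variation distance in question is thus
\[
\frac12\int|\ell_{s_n}-\ell_0|\,q_0\le\frac12\int_0^{s_n}\E|\mu_s(U_s)-\E\mu_s(U_s)|\,ds.
\]
The gradients of $\log q_s$ and $\log q_{s,\theta_s}$ differ by a constant vector. So $-2\mu_s(U_s)$ equals the variable in the statement up to a constant.
\end{proof}

\begin{lemma}[The score of a smoothed Bernoulli sum]\label{lem:stein}
Fix $s$ and $\theta$, write $\Omega=\Omega_s$ and $q=q_{s,\theta}$, and let $U\sim q$. Let $\sigma_i^2$ be the variance of $B_i$ under \eqref{eq:tilt}. For $w,d\in\cH$ put
\[
v_i=\ip{w}{W_i},\qquad b_{ij}=\ip{W_i}{\Omega^{-1}W_j},\qquad J=\{i:b_{ii}\le1\},\qquad y=\sum_{i\in J}\sigma_i^2v_iW_i+\Omega w-d.
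\]
Then, for an absolute constant $C$,
\[
\Var\{\ip{w}{U}+\ip{d}{\nabla\log q(U)}\}\le C\Bigl(\sum_{i=1}^mv_i^2b_{ii}+\sum_{i,j\in J}|v_iv_j|\,b_{ij}^4+\|y\|^2_{\Omega^{-1}}\Bigr).
\]
\end{lemma}

\begin{proof}
Projection on $\cV$ commutes with $\Omega$ and does not increase $\|y\|_{\Omega^{-1}}$, so we may assume that $w,d\in\cV$. After a translation, $U=\sum_i\bar B_iW_i+G$ with $\bar B_i=B_i-\pi_i$, $\pi_i=\E B_i$ and $G\sim N(0,\Omega)$. Let $\Xi=\ip{w}{U}+\ip{d}{\nabla\log q(U)}$. For a smooth compactly supported $\phi$, integration by parts gives
\begin{equation}\label{eq:ibp}
\E\{\Xi\phi(U)\}=\sum_iv_i\E\{\bar B_i\phi(U)\}+\E\{\partial_{\Omega w-d}\phi(U)\}.
\end{equation}

Fix $i\in J$ and let $\psi(x)=\E\phi(U+(x-B_i)W_i)$. Since $U-B_iW_i$ is independent of $B_i$,
\[
\E\{\bar B_i\phi(U)\}-\sigma_i^2\E\{\partial_{W_i}\phi(U)\}=\sigma_i^2\{\psi(1)-\psi(0)-\pi_i\psi'(1)-(1-\pi_i)\psi'(0)\}.
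\]
Let $P_3(x)=x(x-\frac12)(x-1)$. By the Euler--Maclaurin formula for $\int_0^1\psi'$, the right side equals
\begin{equation}\label{eq:EM}
\sigma_i^2\Bigl[(\tfrac12-\pi_i)\{\psi'(1)-\psi'(0)\}-\tfrac1{12}\{\psi''(1)-\psi''(0)\}-\tfrac16\int_0^1P_3(x)\psi^{(4)}(x)dx\Bigr].
\end{equation}
Put $N_i=\ip{\Omega^{-1}W_i}{G}$ and $L_i(z)=\exp(zN_i-z^2b_{ii}/2)$. Shifting the Gaussian vector gives $\psi(x)=\E\{\phi(U)L_i(x-B_i)\}$, as well as
\[
\sigma_i^2\{\psi^{(k)}(1)-\psi^{(k)}(0)\}=\E\{\bar B_i\partial_{W_i}^k\phi(U)\}=\E\{\bar B_iL_i^{(k)}(0)\phi(U)\}.
\]
Hence \eqref{eq:EM} equals $\E\{(\zeta_i+\zeta_i')\phi(U)\}$, where
\[
\zeta_i=\bar B_i\bigl\{(\tfrac12-\pi_i)N_i-\tfrac1{12}(N_i^2-b_{ii})\bigr\},\qquad \zeta_i'=-\frac{\sigma_i^2}6\int_0^1P_3(x)L_i^{(4)}(x-B_i)\,dx.
\]
For $i\notin J$ put $\zeta_i=\bar B_i$. We substitute these identities in \eqref{eq:ibp} and use $\E\{\partial_y\phi(U)\}=\E\{\ip{\Omega^{-1}y}{G}\phi(U)\}$. As $\phi$ is arbitrary,
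\[
\Xi=\E\Bigl\{\sum_{i=1}^mv_i\zeta_i+\sum_{i\in J}v_i\zeta_i'+\ip{\Omega^{-1}y}{G}\Bigm|U\Bigr\}.
\]

It remains to bound the second moments of the three terms. Given $G$, the $\zeta_i$ are independent and centred, and $\E\zeta_i^2\le b_{ii}$ whether or not $i\in J$. Next, $\E\{L_i(z)L_j(z')\}=\exp(zz'b_{ij})$. Differentiating four times in each variable removes all powers of $b_{ij}$ below the fourth. Since $|b_{ij}|\le1$ for $i,j\in J$ and $|x-B_i|\le1$, this yields $|\E\{\zeta_i'\zeta_j'\}|\le Cb_{ij}^4$. The last term has second moment $\|y\|^2_{\Omega^{-1}}$.
\end{proof}

From now on, fix $\beta_*$ with $\|\beta_*\|\le R$ and an operator $\Lambda$ as in Lemma~\ref{lem:pilot} that satisfies \eqref{eq:Lambda}. Put
\[
\theta=\beta-\beta_*,\qquad\rho=\|\theta\|_{\Omega_0},\qquad\Sigma=m\,\E\{I_2(\ip{X}{\beta_*})X\otimes X\},\qquad A_s=\Sigma+\Omega_s.
\]
Then
\begin{equation}\label{eq:compare}
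\Omega_0\asymp n^{1/2}(\Gamma+\tau),\qquad\Sigma\asymp n\Gamma,\qquad A_s\asymp\bar A_s:=\Lambda+\Omega_s.
\end{equation}
The first relation follows from \eqref{eq:Lambda}. The upper bound on $\Sigma$ follows from $I_2^2\le M$ and (A4). For the lower bound, (A4) gives $\E\{\ip{X}{v}^21\{|\ip{X}{\beta_*}|>L\}\}\le\|v\|_\Gamma^2/2$ for a large constant $L$, and $I_2\ge c$ on $[-L,L]$. The third relation follows from the second, \eqref{eq:Lambda} and $\Omega_s\ge t$.

We shall apply Lemma~\ref{lem:flow} to the solution of the linear equation
\begin{equation}\label{eq:path}
\theta_s'=-\tfrac12w_s,\qquad w_s=A_s^{-1}\Omega_s'\theta_s,\qquad\theta_0=\theta.
\end{equation}
This path depends on $P$, but it enters only the analysis. It is the same for both response families.

\begin{lemma}[The parameter path]\label{lem:path}
Let $T_s=\Tr\{\Gamma\Omega_s^{-1}\}$. Then $T_s\lesssim t$ and $\|\theta_s\|_\Gamma^2\lesssim n^{-1/2}\rho^2$ for all $s\ge0$, and
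\[
\int_0^\infty T_s\,ds\lesssim t,\qquad\int_0^\infty\|\theta_s\|_\Gamma^2\,ds\lesssim\rho^2,\qquad\int_0^\infty\|w_s\|_{A_s}^2ds\lesssim\rho^2.
\]
\end{lemma}

\begin{proof}
The exponents in \eqref{eq:Omega} ensure that
\[
\int_0^\infty\frac{dx}{\omega(x)}<\infty,\qquad\int_0^\infty\frac{\omega'(x)^2}{(1+\omega(x))^2}\,dx<\infty,\qquad x\omega'(x)\le\tfrac54\omega(x).
\]
Let $D=\Lambda^{-1}\Omega_0$, so that $n^{-1/2}\le D\le2$. The operators $\Lambda$, $D$ and $\Omega_s$ commute, and
\[
\int_0^\infty\Omega_s^{-1}ds\le\int_0^\infty\{\Lambda\omega(sD)\}^{-1}ds=C\,\Omega_0^{-1}.
\]
Also $T_s\le T_0\lesssim n^{1/2}\tau=t$ by \eqref{eq:trace} and \eqref{eq:compare}. This proves the claims about $T_s$.

By \eqref{eq:path}, $\|\theta_s\|_{A_s}$ is constant. Since $\bar A_0\le2n^{1/2}\Omega_0$ and $\bar A_s\gtrsim\{1+\omega(sn^{-1/2})\}n\Gamma$, we obtain
\[
\|\theta_s\|_\Gamma^2\lesssim\frac{n^{-1/2}\rho^2}{1+\omega(sn^{-1/2})}.
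\]
This proves the claims about $\|\theta_s\|_\Gamma$.

For the last claim, let $\bar\theta_s=(\bar A_0\bar A_s^{-1})^{1/2}\theta$, which solves \eqref{eq:path} with $\bar A_s$ in place of $A_s$. Put $\kappa_s=\|\Omega_s'\bar\theta_s\|_{\bar A_s^{-1}}$. As $\bar A_0\le3\Lambda$,
\[
\int_0^\infty\kappa_s^2\,ds\le3\Bigl\langle\theta,\int_0^\infty\frac{\Lambda D^2\omega'(sD)^2}{(1+\omega(sD))^2}\,ds\ \theta\Bigr\rangle=C\rho^2.
\]
The difference $e_s=\theta_s-\bar\theta_s$ satisfies $e_0=0$ and, by \eqref{eq:compare},
\[
\frac{d}{ds}\|e_s\|_{A_s}^2=-\ip{A_se_s}{(A_s^{-1}-\bar A_s^{-1})\Omega_s'\bar\theta_s}\lesssim\|e_s\|_{A_s}\kappa_s.
\]
Thus $\|e_s\|_{A_s}\lesssim\int_0^s\kappa_x\,dx$. Since $0\le s\Omega_s'\le\frac54A_s$, it follows that
\[
\|w_s\|_{A_s}=\|\Omega_s'\theta_s\|_{A_s^{-1}}\lesssim\kappa_s+\frac1s\int_0^s\kappa_x\,dx.
\]
Hardy's inequality, $\int_0^\infty(s^{-1}\int_0^s\kappa)^2ds\le4\int_0^\infty\kappa^2$, finishes the proof.
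\end{proof}

\begin{lemma}[Local approximation]\label{lem:local}
Apply Steps 1--4 to $m$ observations from $\cF_1$ with parameter $(\beta,P)$. The result is within total variation distance $C(\rho+t)$ of $m$ observations from $\cF_2$ with the same parameter.
\end{lemma}

\begin{proof}
We may assume that $\rho\le1$. Let $u_i=\ip{X_i}{\theta}$. By Lemma~\ref{lem:binary} and (A4), replacing every $\Pi'_{\eta_i,u_i}$ by $\Pi_{\eta_i,u_i}$ costs at most $C(n\|\theta\|_\Gamma^4)^{1/2}\lesssim\rho^2$ in total variation. We do this both for the input and for the target. Changing the mean of $G$ in Step 2 to $\Omega_0\theta_\cV$ costs at most $\rho$.

After these replacements, the joint law of the curves and the two sets of labels does not depend on $\theta$. Conditionally on them, $U$ has density $q^{(1)}_{0,\theta}$. Under \eqref{eq:tilt}, the conditional law of $(B_i)$ given $S+G$ does not depend on $\theta$. Hence Step 4 would reproduce the target exactly if $U'$ had density $q^{(2)}_{0,\theta}$. It therefore suffices to bound the expectation of
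\begin{equation}\label{eq:three}
\TV\bigl(q^{(1)}_{s_n,\theta_{s_n}},q^{(2)}_{s_n,\theta_{s_n}}\bigr)+\sum_{j=1}^2\TV\bigl(\Phi^{(j)}_{s_n}\#q^{(j)}_{0,\theta},\,q^{(j)}_{s_n,\theta_{s_n}}\bigr).
\end{equation}

For each family the pairs $(W_i,p_i)$ are independent copies of a pair $(W,p)$. By Lemma~\ref{lem:binary}, the resetting in Step 1 and (A4),
\begin{equation}\label{eq:W}
m\,\E\{p(1-p)W\otimes W\}=\Sigma,\qquad\E\ip{W}{v}^4\lesssim\|v\|_\Gamma^4.
\end{equation}
Let $b=\|W\|^2_{\Omega_s^{-1}}$. Expanding $b$ in an orthonormal basis and applying the inequalities of Minkowski and Cauchy--Schwarz gives
\begin{equation}\label{eq:b}
\E\{b^2\}\lesssim T_s^2,\qquad\E\{\ip{W}{v}^2b\}\lesssim T_s\|v\|_\Gamma^2.
\end{equation}

The two laws in the first term of \eqref{eq:three} have the same Gaussian component. The expectation of that term is therefore at most $\E\|S^{(1)}-S^{(2)}\|_{\Omega_{s_n}^{-1}}\lesssim nT_{s_n}^{1/2}\lesssim t$, because $\Omega_{s_n}\ge t\,\omega(s_nn^{-1/2})=n^2/t^2$.

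For the other terms, fix a family and a time $s>0$, and define the nonrandom operator
\[
\Sigma_s=m\,\E\bigl\{1\{b\le1\}\,H'(H^{-1}(p)+\ip{W}{\theta_s})\,W\otimes W\bigr\}.
\]
The weights in $\Sigma_s$ and in \eqref{eq:W} differ by at most $|\ip{W}{\theta_s}|+b$. By H\"older's inequality, \eqref{eq:W} and \eqref{eq:b},
\[
|\ip{v}{(\Sigma_s-\Sigma)v'}|\lesssim(\|\theta_s\|_\Gamma+T_s)\,\|v\|_\Sigma\|v'\|_\Sigma\qquad(v,v'\in\cH).
\]
By Lemma~\ref{lem:path} the factor in parentheses is uniformly small for large $n$, so that $\Sigma_s\ge\Sigma/2$. Let $d_s=\Omega_s'\theta_s=A_sw_s$ and $w=(\Sigma_s+\Omega_s)^{-1}d_s$. From $(\Sigma_s+\Omega_s)(w-w_s)=(\Sigma-\Sigma_s)w_s$ we get
\begin{equation}\label{eq:w}
\|w-w_s\|_{A_s}\lesssim(\|\theta_s\|_\Gamma+T_s)\|w_s\|_{A_s},\qquad\|w\|_{A_s}\lesssim\|w_s\|_{A_s}.
\end{equation}

We apply Lemma~\ref{lem:stein} at $\theta_s$ with this $w$ and with $d=d_s$, and average its three terms over the curves and labels. By \eqref{eq:b},
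\begin{equation}\label{eq:main}
\E\sum_iv_i^2b_{ii}\lesssim T_s\|w\|_\Sigma^2\lesssim T_s\|w_s\|^2_{A_s}.
\end{equation}
The second term is at most $\sum_{i\in J}v_i^2\sum_jb_{ij}^4$. By \eqref{eq:W} and $n^{1/2}\Gamma\lesssim\Omega_s$,
\[
\E\Bigl\{\sum_{j\ne i}b_{ij}^4\Bigm|W_i\Bigr\}\lesssim n\|\Omega_s^{-1}W_i\|_\Gamma^4\lesssim b_{ii}^2.
\]
As $b_{ii}\le1$ on $J$, the second term also obeys the bound in \eqref{eq:main}. In the third term, our choice of $w$ gives $y=\sum_{i\in J}\sigma_i^2v_iW_i-\Sigma_sw$. This is a sum of $m$ independent centred vectors, so $\E\|y\|^2_{\Omega_s^{-1}}\le\E\sum_iv_i^2b_{ii}$.

Finally, with variances taken conditionally on the curves and labels, $\E\Var\{\ip{w_s-w}{U_s}\}\lesssim\|w_s-w\|_{A_s}^2$. Together with \eqref{eq:w}, these bounds give
\[
\E\Var\bigl\{\ip{w_s}{U_s}+\ip{d_s}{\nabla\log q_{s,\theta_s}(U_s)}\bigr\}\lesssim(T_s+\|\theta_s\|_\Gamma^2)\,\|w_s\|^2_{A_s}.
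\]
By Lemmas~\ref{lem:flow} and \ref{lem:path}, each of the last two terms of \eqref{eq:three} has expectation at most
\[
C\Bigl(\int_0^\infty(T_s+\|\theta_s\|^2_\Gamma)\,ds\Bigr)^{1/2}\Bigl(\int_0^\infty\|w_s\|_{A_s}^2ds\Bigr)^{1/2}\lesssim(t+\rho^2)^{1/2}\rho\lesssim\rho.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:1}]
Compute $\beta_*$ and $\Lambda$ from the first half of the sample. By Lemma~\ref{lem:pilot} and \eqref{eq:compare}, $\E\{\rho^21_{\mathcal{A}}\}\lesssim n^{1/2}\tau=t$. Apply Lemma~\ref{lem:local} to the second half, conditionally on the first. The joint law of the result is within
\[
\mathbb{P}(\mathcal{A}^c)+C\,\E\{(\rho+t)1_{\mathcal{A}}\}\lesssim t^{1/2}
\]
of the law of two independent samples, the first from $\cF_1$ and the second from $\cF_2$. Under the latter law, apply Lemma~\ref{lem:pilot} to the second half and Lemma~\ref{lem:local} to the first. This costs another $Ct^{1/2}$ and gives a full sample from $\cF_2$. Markov kernels do not increase total variation, so the total error is at most $Ct^{1/2}=Cr_n^{1/4}$. Neither stage uses $\beta$ or $P$, and neither alters the curves.
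\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:1}]
The family $\{N(g(\eta),1)\}$ has information $I$ and satisfies (A2) with $\chi=\arctan$. For $|u|\le1$ put $x=g(\eta+u)-g(\eta)$. By \eqref{eq:lip} and $I^2\le M$, both $x^2$ and $|x-g'(\eta)u|$ are at most $CM(\eta)^{1/2}u^2$. A Taylor expansion of the normal root density then gives the first part of (A1). The second part holds because the ratio of the two moments is a constant multiple of $I^2$. So (A1) holds with the same $\gamma$ and a larger $M_0$, and Theorem~\ref{thm:1} applies in both directions.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:2}]
Part (i) is a case of Theorem~\ref{thm:1}. The proof of that theorem uses $I_1\ge I_2$ only at the points $\ip{X_i}{\beta_*}$. If $\|X\|\le C_0$, part (ii) therefore holds with $\sigma^{-2}=\inf_{|\eta|\le RC_0}I(\eta)$.

For Gaussian curves we may start from \eqref{eq:gauss}, by Corollary~\ref{cor:1}. As in the proof of Theorem~\ref{thm:1}, it suffices to transform one half of the sample given estimates from the other. Let $\Sigma_m=t+\sum_{i\le m}I(\eta_i)X_i\otimes X_i$. By \eqref{eq:Q} with $(b,\alpha)=(\beta_*,t/n)$, we have $\Sigma_m\ge c(n\Gamma+t)$ with probability tending to one.

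Consider the matrix with rows $(\Gamma+t/n)^{-1/2}X_i$. Its mean has operator norm at most $m^{1/2}$. By Chevet's inequality \citep[Theorem 3.20]{LT} and \eqref{eq:trace}, its centred part has expected norm at most $C(m^{1/2}+(nt)^{1/2})$. That norm is a $1$-Lipschitz function of standard normal variables. Gaussian concentration thus gives $\sum_iX_i\otimes X_i\le C(n\Gamma+t)$ with probability tending to one. Hence there is a constant $\sigma$ such that
\begin{equation}\label{eq:dom}
\sum_{i\le m}X_i\otimes X_i\le\sigma^2\Sigma_m
\end{equation}
with probability tending to one, uniformly in $\beta_*$ and $P$.

Linearizing $g$ at the points $\eta_i$ costs $C\rho^2$ in total variation. Let $G\sim N(0,t)$ on $\cV$, and note that changing its mean to $t\theta_\cV$ costs at most $\rho$. Up to these errors, given the curves,
\[
\widehat\theta=\Sigma_m^{-1}\Bigl(\sum_{i\le m}I(\eta_i)^{1/2}\{Z_i-g(\eta_i)\}X_i+G\Bigr)\sim N(\theta_\cV,\Sigma_m^{-1}).
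\]
The vector $(\ip{X_i}{\beta_*+\widehat\theta})_{i\le m}$ is then normal with mean $(\ip{X_i}{\beta})_{i\le m}$. Its covariance matrix is known, and it is at most $\sigma^2$ times the identity when \eqref{eq:dom} holds. Adding independent normal noise with the complementary covariance produces responses from $\mathcal{N}_\sigma$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:1}]
The Hellinger affinity between two laws cannot decrease under a Markov kernel, and it is uniformly continuous with respect to total variation.

(i) Let $X$ equal a fixed $x$ with $R\|x\|>|\eta_0|$. Take two coefficient functions for which $\ip{x}{\beta}$ equals $\eta_0$ and $\eta_0+n^{-1/2}$. By (A1), their affinity in $\cE_n(\cF_j)$ tends to $\exp(-I_j(\eta_0)/8)$. The limit is strictly larger for $j=1$, so the deficiency cannot tend to zero.

(ii) Let $(e_k)_{k\ge1}$ be the cosine basis. Let $X=e_k$ with probability $2^{-k-1}$ for each $k$. With the remaining probability $1/2$ let $X=\sum_k2^{-k}\upsilon_ke_k$, where the $\upsilon_k$ are independent and uniform on $[-1,1]$. This law has the stated properties. Take $n=2^{k+1}$ and compare $\beta=0$ with $\beta=e_k$. The continuous part of the law contributes $O(4^{-k})=o(1/n)$ to the squared Hellinger distance of one observation. With $x=\{g(1)-g(0)\}/2\in(0,\pi/2)$, the affinity of the samples therefore tends to $\exp(\cos x-1)$ in the logistic model and to $\exp(e^{-x^2/2}-1)$ in \eqref{eq:gauss}. These limits differ because $\cos x<e^{-x^2/2}$.
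\end{proof}

\end{document}
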